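# Weak unitary designs under sequential use and applications to key reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak approximate $t$-design imitates a Haar unitary on $\mathbf C^d$ that is applied to $t$ systems at once, and for fixed $t$ it needs about $d^t$ elements. We ask how many elements are needed when the $t$ calls are made one after the other, by an adaptive observer with unlimited classical memory and $k$-dimensional quantum memory. For fixed error $\epsilon$, large $d$ and $tk\le d^c$, we prove that the least number $N$ satisfies
$$\ln N=\ln d+(1-\gamma)\,t+z_\epsilon\sqrt{(\pi^2/6-1)\,t}+O_\epsilon\big(\ln(tk\ln d)\big).$$
Here $c>0$ is universal, $\gamma$ is Euler's constant and $z_\epsilon$ is a Gaussian quantile. In this regime, each reuse of the key of an optimal unitary encryption scheme thus costs about $0.61$ bits. If inverse calls and arbitrary $k$ are allowed, and $t\le d$, we show that $C^t(dk)^2/\epsilon^4$ samples from any exact $2t$-design suffice. Finally, at fixed error, one-time non-malleable encryption of unentangled plaintexts against adversaries without side information is possible with $(1+o(1))\log_2 d$ key bits, half the length of the quantum one-time pad.

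## 1 Introduction

The size of an approximate unitary design depends on the experiments it has to withstand. Randomizing a $d$-dimensional system takes about $d^2$ unitaries if the system may be entangled with a reference, and about $d$ otherwise [HLSW04, Aub09]. Lancien and Majenz [LM20] extended this saving to higher moments. They showed that $C(td)^t(t\log d)^6/\epsilon^2$ unitaries approximate the $U^{\otimes t}$-twirl in one-to-one norm, and that $(1-\epsilon)(d/2t)^t$ are necessary. They also approximated the channel twirl with $d^2\,\mathrm{polylog}(d)/\epsilon^2$ unitaries, which gives non-malleable encryption against adversaries without quantum side information.

These experiments still involve a large quantum memory. In the first, $t-1$ systems wait beside the one on which a given copy of $U$ acts. In the second, a reference purifies the plaintext. It is therefore natural to ask what a $t$-design costs when there is little or no quantum side information *at each call*.

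The observer then makes the calls sequentially, but keeps considerable power. They know the list of unitaries, may measure as gently as they like, record every outcome, and adapt to it. The classical analogue permits no saving: $t$ values of a random permutation of $d\gg t$ points carry about $t\ln d$ nats of entropy.

#### Our contribution

We show that the quantum cost is $d\,e^{(1-\gamma)t}$ to leading order, when $tk\le d^c$ and only $U$ is called. Independent Haar unitaries achieve this (Theorem 3.3), and no ensemble does better, whatever its weights (Theorem 3.7). The two bounds also agree in the $\sqrt t$ term, which dominates the remainder once $\sqrt t\gg\ln(k\ln d)$ and $\epsilon\ne1/2$ (Corollary 3.8).

The difficulty is that a strategy is chosen after the ensemble and has unboundedly many parameters, so no union bound over strategies is available. We show instead that at each vertex of the strategy's decision tree, only about $d$ members of the ensemble behave atypically. A potential function then shows that the observer's posterior stays too spread out for these members to matter.

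A separate argument covers calls to $U^*$, arbitrary $k$, and sampling from an exact $2t$-design, for $t\le d$. It gives a constant cost per call, without the sharp constants (Theorem 3.9).

#### Two applications

In the same range of parameters, our bounds give the optimal key length of unitary encryption under $t$ adaptive chosen-plaintext queries with bounded quantum memory (Corollary 4.1). We also show that the key of the non-malleable scheme of [LM20] can be halved if the plaintext is not entangled with a reference (Theorem 4.2). This last security notion is weaker than theirs.

#### Related work

Kawachi and Portmann [KP08] proved that $t$ uses of a key require about $t\log_2 d$ key bits if the ciphertexts can be measured jointly. Damgård, Pedersen and Salvail [DPS04] exhibited a quantum cipher for which a known plaintext and its measured ciphertext reveal at most one bit of Shannon information about the key. They applied this to adversaries with limited coherence. Theirs is the closest precedent we know for a constant cost per use, but it concerns key uncertainty rather than indistinguishability.

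The constant $1-\gamma$ is the limiting accessible information of a uniformly random pure state [JRW94]. For a single strategy fixed in advance, our problem is one of channel resolvability [HV93], where Gaussian second-order terms are known [WH14]. The tree formalism and the comparison of a Haar unitary with the depolarizing channel come from work on learning without quantum memory [ACQ22, CCHL21].

#### Notation and standard definitions

Throughout, $d\ge3$, and $C,c>0$ are universal constants that may change from line to line. We set $\mathcal H=\mathbf C^d\otimes\mathbf C^k$ and $D=dk$, and write $S$ for the unit sphere of $\mathcal H$. A unitary $U\in U(d)$ acts on $\mathcal H$ as $U\otimes\mathbf 1$. Unmarked norms are Euclidean or operator norms, and $\mathrm{TV}$ is total variation distance.

With $V$ Haar distributed on $U(d)$, for an operator $M$ on $\mathcal H$ and a function $F$ on $S$ we put
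$$\overline M=\mathbf E\,V^*MV,\qquad \overline F(x)=\mathbf E\,F(Vx),\qquad F^\circ=F-\overline F .$$
For $z\neq0$ we write $\hat z=z/\|z\|$.

## 2 Strategies and probabilistic preliminaries

A **$(t,k)$-strategy** consists of a vector $\psi\in S$ and a finite rooted tree whose leaves have depth $t$. Each edge carries an operator on $\mathcal H$, and the operators leaving any inner vertex satisfy $\sum K^*K=\mathbf 1$. If the path to a vertex $h$ carries $K_1,\dots,K_s$, then $h$ is reached with probability
$$P_U(h)=\|K_sU\cdots K_1U\psi\|^2 .$$
For a probability measure $\nu$ on $U(d)$, let $P_\nu=\int P_U\,d\nu(U)$, regarded as a distribution on the leaves. Define
$$\delta_{t,k}(\nu)=\sup\ \mathrm{TV}(P_\nu,P_{\rm Haar}),$$
where the supremum is over all $(t,k)$-strategies. Mixed inputs and general instruments arise by mixing strategies and merging leaves, so they do not increase it. Note that the register $\mathbf C^d$ may be carried coherently from one call to the next, even when $k=1$.

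We write $Q$ for the distribution obtained when every call is replaced by the completely depolarizing channel on $\mathbf C^d$.

A **word** is a tuple $w=(\psi,K_1,\dots,K_s)$ with $0\le s<t$, $\psi\in S$ and arbitrary operators $K_j$. We set
$$z_w(U)=UK_sU\cdots K_1U\psi,\qquad |w|=\prod_j\|K_j\| .$$
Each inner vertex $h$ defines a word $w(h)$, and $\|z_{w(h)}(U)\|^2=P_U(h)$. Since $\sum\|K\|^2\le\sum\operatorname{Tr}K^*K=D$ at each inner vertex,
$$\sum_{h\text{ inner}}|w(h)|^2\le D^t. \tag{1}$$

Let $P_U^s$ be the leaf distribution when the first $s$ calls are to $U$ and the others are depolarizing. Thus $P_U^0=Q$ and $P_U^t=P_U$. Consider an inner vertex $h$ of depth $s$. Its instrument, followed by the rest of the strategy with depolarizing calls, defines a POVM $(N_y)$ indexed by the leaves $y\succeq h$ below $h$. This POVM does not depend on $U$. With $z=z_{w(h)}(U)$, we have
$$P_U^{s+1}(y)=\langle z,N_yz\rangle,\qquad P_U^{s}(y)=\langle z,\overline{N_y}z\rangle. \tag{2}$$

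Let $\xi,\xi_1,\xi_2,\dots$ be independent exponential variables of mean one, and put $\Pi_j=\xi_1\cdots\xi_j$. Let $\Gamma_1,\Gamma_2,\dots$ be independent with density $xe^{-x}$ on $(0,\infty)$. Empty products equal $1$. For $a,r\ge0$ and $\lambda>0$, define
$$G_t(\lambda)=\mathbf P(\Gamma_1\cdots\Gamma_t>\lambda)=\mathbf E\big[\Pi_t\,1_{\Pi_t>\lambda}\big],\qquad \varphi(a,r)=\mathbf E\min(a\xi,r).$$
For $a>0$ we have $\varphi(a,r)=a(1-e^{-r/a})$. The function $\varphi$ is homogeneous of degree one and nondecreasing in both variables.

We use two standard facts. First, every subset of the unit ball of a real normed space of dimension $v$ contains a $\rho$-net of size at most $(1+2/\rho)^v$. Second, if $f:U(d)\to\mathbf C$ is $L$-Lipschitz for the Hilbert–Schmidt norm, then by [MM13]
$$\mathbf P\big(|f(V)-\mathbf Ef(V)|>u\big)\le4e^{-cdu^2/L^2}. \tag{3}$$

**Lemma 2.1.** *Consider at most $e^H$ Borel subsets of $U(d)$, each of Haar measure at most $e^{-\ell}$. Let $U_1,\dots,U_n$ be independent Haar unitaries, with $n\le e^{\ell/2}$. With probability at least $1-e^{-H}$, none of the sets contains more than $4H/\ell$ of the $U_i$.*

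*Proof.* With $m=\lfloor4H/\ell\rfloor+1$, the failure probability is at most $e^Hn^me^{-\ell m}\le e^{-H}$. ∎

## 3 Several sequential approximation results

We begin with the lemma that handles repeated calls to the same unitary. It reduces them to the setting of Milman's proof of Dvoretzky's theorem [Mil71].

**Lemma 3.1.** *Let $tk\le d$, let $w$ be a word, and let $F:S\to\mathbf R$ be $L$-Lipschitz with $L\ge1$. For Haar distributed $U$ and $0<u\le1$,*
$$\mathbf P\big(z_w(U)\ne0\text{ and }|F^\circ(\hat z_w(U))|>u\big)\le4(9L/u)^{2tk^2}e^{-cdu^2/L^2}.$$

*Proof.* We reveal $U$ on $k$ new vectors at each call. Suppose that orthonormal vectors $a_1,\dots,a_{jk}\in\mathbf C^d$ and their images have been revealed, and that they determine the input $v$ of call $j+1$. The vector $v$ has Schmidt rank at most $k$. We can therefore append $k$ orthonormal vectors, chosen measurably from the revealed data, so that
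$$v\in\operatorname{span}(a_1,\dots,a_{(j+1)k})\otimes\mathbf C^k .$$
Revealing their images determines $Uv$, and hence the next input.

Conditionally on the data revealed at any stage, $U$ is a uniformly random isometry between the orthogonal complements of the revealed vectors and of their images. So the new images form a uniformly random orthonormal family in the complement of the old ones. By induction, all the images together span a uniformly random subspace $\mathcal V$, of a fixed dimension at most $tk$. Moreover $z_w(U)\in\mathcal V\otimes\mathbf C^k$.

It now suffices to bound $|F^\circ|$ on the whole unit sphere of $\mathcal V\otimes\mathbf C^k$. In distribution, $\mathcal V=V\mathcal V_0$ with $\mathcal V_0$ fixed. Take a $(u/4L)$-net of the unit sphere of $\mathcal V_0\otimes\mathbf C^k$. At each net point $x$, apply (3) to $V\mapsto F(Vx)$ with deviation $u/2$. Since $\overline F(Vx)=\overline F(x)$ and $F^\circ$ is $2L$-Lipschitz, a union bound finishes the proof. ∎

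From here until the end of Section 3.3, we take $0<\eta<1/2$ and
$$R=(tk/\eta)^{C_0},$$
where $C_0$ is a sufficiently large universal constant.

**Lemma 3.2.** *If $d\ge R\ln d$, then every $(t,k)$-strategy satisfies $\mathrm{TV}(P_{\rm Haar},Q)\le\eta/2$.*

*Proof.* Let $Y$ be a set of leaves. For an inner vertex $h$, put $M_h=\sum_{y\in Y,\,y\succeq h}N_y$ and $z_h=z_{w(h)}(U)$. By (2),
$$P_U(Y)-Q(Y)=\sum_{h\text{ inner}}\langle z_h,(M_h-\overline{M_h})z_h\rangle .$$
Apply Lemma 3.1 to $F(x)=\langle x,M_hx\rangle$, with $L=2$ and $u=\eta/4t$, and call its probability bound $p_0$. The term indexed by $h$ has expected modulus at most $u\,\mathbf EP_U(h)+p_0|w(h)|^2$. By (1), the total is at most $\eta/4+p_0D^t$. The hypothesis gives $p_0D^t\le\eta/4$. ∎

### 3.1 Approximating $t$ adaptive calls

Our main result says that a small Haar sample withstands all strategies simultaneously.

**Theorem 3.3.** *Let $\lambda\ge1$ and suppose that*
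$$R\,d(\ln d)^2\,\lambda\le n\le e^{d/R}.$$
*Let $\nu$ be the uniform measure on $n$ independent Haar unitaries $U_1,\dots,U_n$. With probability at least $1-e^{-d^2}$,*
$$\delta_{t,k}(\nu)\le G_t(\lambda)+\eta .$$

The proof needs three preparatory statements. The first says that a single call multiplies a likelihood by a factor that is, up to a small error, no more dispersed than an exponential variable.

**Lemma 3.4.** *Let $k\le d$ and $u,x\in\mathcal H$. Put $X=|\langle u,Vx\rangle|^2$ and $a=\mathbf EX$. Then, for all $r\ge0$,*
$$\mathbf E\min(X,r)\ge\varphi(a,r)-ak/d .$$

*Proof.* View $u$ and $x$ as $d\times k$ matrices. Then $X=|\operatorname{Tr}AW|^2$, where $A$ is fixed and $W$ is a uniformly random $d\times k$ isometry. In particular $a=\operatorname{Tr}(A^*A)/d$.

Let $Z$ be a $d\times k$ matrix of independent complex Gaussians of variance $1/d$, so that $|\operatorname{Tr}AZ|^2$ is distributed as $a\xi$. We may realize $W$ through the polar decomposition $Z=W|Z|$, whose factors are independent. By unitary invariance, $\mathbf E|Z|=b\mathbf 1$ for some $b\le1$.

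We have $\mathbf E\,Z^*Z=\mathbf 1$ and $\mathbf E(Z^*Z)^2=(1+k/d)\mathbf 1$. The inequality $\sqrt y\ge(3y-y^2)/2$ thus gives $b\ge1-k/2d$. Since $\mathbf E[Z\mid W]=bW$, Jensen's inequality gives $\mathbf E(b^2X-r)_+\le\mathbf E(a\xi-r)_+$. Therefore
$$\mathbf E\min(X,r)=a-\mathbf E(X-r)_+\ge a-\mathbf E(a\xi-r)_+-(1-b^2)a\ge\varphi(a,r)-ak/d .\qquad∎$$

The second statement says that all measurements, with any number of outcomes, are controlled by one small family of test functions.

**Lemma 3.5.** *Suppose that $k\le\eta d$, and put $L=6(k/\eta)^3$. There is a family $\mathcal F$ of $L$-Lipschitz functions on $S$, with $\ln|\mathcal F|\le(k/\eta)^Cd^2(\ln d)^2$, that has the following properties.*

*(a) For each operator $0\le M\le\mathbf 1$ there is $F\in\mathcal F$ such that $|F^\circ(x)|\le\eta$ implies*
$$|\langle x,(M-\overline M)x\rangle|\le3\eta .$$

*(b) For each finite POVM $(N_y)$ and numbers $q_y\ge0$ there is $F\in\mathcal F$ such that $|F^\circ(x)|\le\eta$ implies*
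$$\sum_y\min\big(\langle x,N_yx\rangle,q_y\big)\ge\sum_y\varphi\big(\langle x,\overline{N_y}x\rangle,q_y\big)-6\eta .$$

*Proof.* For (a), include in $\mathcal F$ the quadratic forms of an $\eta$-net of $\{0\le M\le\mathbf 1\}$ in operator norm.

For (b), we first build a suitable function $F_0$ and then discretize the set of all such functions.

*Construction.* For a state $\sigma$ on $\mathbf C^k$, put
$$\alpha_\sigma(x)=k\langle x,(\mathbf 1\otimes\sigma)x\rangle\in[0,k].$$
This function is $U(d)$-invariant and $2k$-Lipschitz. If $\sigma(u)$ is the marginal of $u\in S$ on $\mathbf C^k$, then $\mathbf E\,D|\langle u,Vx\rangle|^2=\alpha_{\sigma(u)}(x)$. An *atom* is a function
$$f_{u,\sigma,r}(x)=\min\Big\{D|\langle u,x\rangle|^2,\ \frac{r\,\alpha_{\sigma(u)}(x)}{\alpha_\sigma(x)+\eta}\Big\},\qquad 0\le r\le k/\eta .$$
Its values lie in $[0,k^2/\eta^2]$.

Discard the zero elements of the POVM and write $N_y=D\sum_j\mu_{yj}\,u_{yj}u_{yj}^*$ with $u_{yj}\in S$. The numbers $\mu_{yj}$ form a probability distribution. Set
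$$\mu_y=\sum_j\mu_{yj},\qquad\sigma_y=\sum_j\frac{\mu_{yj}}{\mu_y}\sigma(u_{yj}),\qquad r_y=\min\Big(\frac{q_y}{\mu_y},\frac k\eta\Big),$$
and define
$$F_0=\sum_{y,j}\mu_{yj}f_{u_{yj},\sigma_y,r_y}.$$
A sum of minima is at most the minimum of the sums, so
$$F_0(x)\le\sum_y\min\big(\langle x,N_yx\rangle,q_y\big). \tag{4}$$

*Mean.* Fix $x$ and abbreviate $\alpha_y=\alpha_{\sigma_y}(x)$. Then $\mu_y\alpha_y=\langle x,\overline{N_y}x\rangle$, and these numbers sum to $1$. Lemma 3.4 and the homogeneity of $\varphi$ give
$$\begin{aligned}
\sum_j\frac{\mu_{yj}}{\mu_y}\,\overline{f_{u_{yj},\sigma_y,r_y}}(x)
&\ge\frac{\alpha_y}{\alpha_y+\eta}\,\varphi(\alpha_y+\eta,r_y)-\eta\alpha_y\\
&\ge\varphi(\alpha_y,r_y)-\eta-\eta\alpha_y\\
&\ge\varphi(\alpha_y,q_y/\mu_y)-\eta-2\eta\alpha_y .
\end{aligned}$$
The second line uses $\varphi(a,r)\le a$ and monotonicity. The third uses $\varphi(\alpha_y,k/\eta)\ge(1-e^{-1/\eta})\alpha_y\ge(1-\eta)\alpha_y$. Summing with weights $\mu_y$, we get
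$$\overline{F_0}(x)\ge\sum_y\varphi\big(\langle x,\overline{N_y}x\rangle,q_y\big)-3\eta. \tag{5}$$

*Lipschitz constant.* The operators $D\mu_{yj}u_{yj}u_{yj}^*$ form a POVM. Hence, when $x$ is replaced by $x'$, the first arguments of the minima change by a weighted total of at most $\|xx^*-x'x'^*\|_1\le2\|x-x'\|$. Each second argument is $4(k/\eta)^3$-Lipschitz. So $F_0$ is $L$-Lipschitz.

*Discretization.* We use Maurey's empirical method [Pis81]. Since $k/\eta\le d$, the value $f_{u,\sigma,r}(x)$ is $d^C$-Lipschitz in each of its four variables. There are therefore

- a set $S_0\subset S$ such that every $x\in S$ has a neighbour in $S_0$ at which every atom differs from its value at $x$ by at most $\eta/10$, and
- a set $\mathcal A$ of atoms that approximates every atom uniformly within $\eta/10$,

with $\ln|S_0|$ and $\ln|\mathcal A|$ both at most $C(D+k^2)\ln d\le CD\ln d$.

Sample $J=\lceil Ck^4\eta^{-6}D\ln d\rceil$ atoms of $F_0$ independently according to $(\mu_{yj})$. By Hoeffding's inequality and a union bound, their average is within $\eta/10$ of $F_0$ on all of $S_0$ with positive probability. Hence $F_0$ is uniformly within $\eta/2$ of an average of $J$ members of $\mathcal A$.

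The set of all possible functions $F_0$ is thus covered by $|\mathcal A|^J$ uniform balls of radius $\eta/2$. From each ball that meets this set, put one such function into $\mathcal F$. The size bound holds, and every $F_0$ is within $\eta$ of some $F\in\mathcal F$. If $|F^\circ(x)|\le\eta$, then $|F_0^\circ(x)|\le3\eta$, and (b) follows from (4) and (5). ∎

The third statement says that, after any history, few members of the sample fail a given test. Put $\theta=\eta D^{-t}$.

**Proposition 3.6.** *Let $U_1,\dots,U_n$ be independent Haar unitaries, with $d\le n\le e^{d/R}$. With probability at least $1-e^{-d^2}$, the following holds for every word $w$ and every $F\in\mathcal F$. At most $m=(tk/\eta)^Cd(\ln d)^2$ indices $i$ satisfy both*
$$\|z_w(U_i)\|^2>\theta|w|^2\qquad\text{and}\qquad|F^\circ(\hat z_w(U_i))|>\eta .$$
*The exponent $C$ does not depend on $C_0$.*

*Proof.* The hypothesis implies $d\ge R\ln d$. If some $K_j$ vanishes, no index qualifies. Otherwise, by homogeneity, we may assume that every $K_j$ has norm one.

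Take $\rho=\eta\sqrt\theta/(8Lt)$, and approximate each entry of $w$ by a member of a $\rho$-net. This gives a word $w'$ from a fixed set of logarithmic size at most $Ct^2D^2\ln d$, with $\|z_w(U)-z_{w'}(U)\|\le t\rho$ for all $U$. If $i$ satisfies the two conditions, then $z_{w'}(U_i)\ne0$ and
$$\|\hat z_w(U_i)-\hat z_{w'}(U_i)\|\le2t\rho/\sqrt\theta=\eta/4L .$$
Consequently $|F^\circ(\hat z_{w'}(U_i))|>\eta/2$.

For fixed $(w',F)$, Lemma 3.1 and $d\ge R$ show that this event has Haar measure at most $e^{-\ell}$, with $\ell=cd\eta^2/L^2$. Apply Lemma 2.1 with $H=(tk/\eta)^Cd^2(\ln d)^2$. ∎

*Proof of Theorem 3.3.* Fix a sample for which Proposition 3.6 holds. Then fix any strategy and any set $Y$ of leaves, and write $P_i=P_{U_i}$. For a vertex $h$ of depth $s$, define
$$A(i,h)=\sum_{y\in Y,\ y\succeq h}P_i^s(y),\qquad B(i,h)=\sum_{y\succeq h}\mathbf E\min\big\{\Pi_{t-s}P_i^s(y),\ \lambda Q(y)\big\}.$$
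The expectation is over $\Pi_{t-s}$ only. Both quantities lie in $[0,P_i(h)]$, and $B(i,h)\le\lambda Q(h)$. At the root,
$$A=Q(Y),\qquad B=\mathbf E\min(\Pi_t,\lambda)\ge1-G_t(\lambda).$$

Let $h$ be an inner vertex. Call the pair $(i,h)$

- *faint* if $P_i(h)\le\theta|w(h)|^2$;
- *heavy* if $P_i(h)>\lambda Q(h)/\eta$;
- *regular* if, summing over the children $h'$ of $h$,
$$\sum_{h'}A(i,h')\le A(i,h)+3\eta P_i(h),\qquad\sum_{h'}B(i,h')\ge B(i,h)-7\eta P_i(h). \tag{6}$$

**Step 1: for each $h$, at most $m'=(k/\eta+2)m$ pairs are neither faint nor regular.**

Let $(N_y)$ be the POVM in (2). For $x\in S$ and $v\ge0$, put
$$g_x(v)=\sum_{y\succeq h}\varphi\big(\langle x,\overline{N_y}x\rangle,vQ(y)\big),\qquad g(v)=\sum_{y\succeq h}\varphi\big(\|\overline{N_y}\|,vQ(y)\big).$$
The function $g$ is continuous and nondecreasing, with $g(0)=0$ and $g\le\sum_y\operatorname{Tr}N_y/d=k$. For each integer $j$ such that $j\eta$ is a value of $g$, let $v_j$ be the least point where that value is taken. There are at most $k/\eta+1$ such points.

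Every $v\ge0$ admits a $v_j\le v$ with $g(v)-g(v_j)\le\eta$. Because $\partial_r\varphi(a,r)=e^{-r/a}$ increases with $a$, we also have $g_x(v)-g_x(v_j)\le\eta$ for every $x$.

Take the test of Lemma 3.5(a) for $M=\sum_{y\in Y,\,y\succeq h}N_y$. For each $j$, also take the test of Lemma 3.5(b) for $q_y=v_jQ(y)$. By Proposition 3.6, for all but $m'$ of the non-faint pairs, the vector $x=\hat z_{w(h)}(U_i)$ satisfies $|F^\circ(x)|\le\eta$ for all these tests.

For such a pair, (2) gives the first inequality in (6). Moreover, by monotonicity in $v$,
$$\sum_{y\succeq h}\min\big(\langle x,N_yx\rangle,vQ(y)\big)\ge g_x(v)-7\eta\qquad\text{for every }v\ge0 .$$
Substitute $v=\lambda/(\Pi_{t-s-1}P_i(h))$, multiply by $\Pi_{t-s-1}P_i(h)$, and take expectations. By (2) and the definition of $\varphi$, the result is the second inequality in (6).

**Step 2: stopping.**

Choose $i$ uniformly and run the strategy with $U_i$. Stop at the first inner vertex where the pair is faint, heavy or not regular. Let $p$ be the probability of stopping. Let $\mathcal S$ be the set of pairs where the process stops, and $\mathcal L$ the set of pairs $(i,y)$ where it reaches a leaf.

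At each depth, the weights $P_i(h)/n$ sum to one. Telescoping (6) therefore gives
$$\frac1n\sum_{\mathcal S\cup\mathcal L}A\le Q(Y)+3t\eta,\qquad\frac1n\sum_{\mathcal S\cup\mathcal L}B\ge1-G_t(\lambda)-7t\eta. \tag{7}$$
We bound the contributions to the second average from above.

- The pairs in $\mathcal L$ contribute at most $1-p$.
- The faint pairs in $\mathcal S$ contribute at most $\theta D^t=\eta$, by (1).
- The heavy pairs in $\mathcal S$ satisfy $B\le\lambda Q(h)\le\eta P_i(h)$, so they contribute at most $\eta p\le\eta$.
- By Step 1, there are at most $m'$ other stopping pairs at each vertex, and each has $B\le P_i(h)\le\lambda Q(h)/\eta$. They contribute at most $tm'\lambda/(n\eta)$, which is at most $\eta$ by the lower bound on $n$.

Comparing with (7), we obtain $p\le G_t(\lambda)+(7t+3)\eta$. The first inequality in (7) now gives
$$P_\nu(Y)\le p+\frac1n\sum_{\mathcal L}A\le Q(Y)+G_t(\lambda)+13t\eta .$$
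Run the whole argument with $\eta/26t$ in place of $\eta$, which only changes $C_0$. It yields
$$\mathrm{TV}(P_\nu,Q)\le G_t(\lambda)+\eta/2 \tag{8}$$
for every strategy. Lemma 3.2 completes the proof. ∎

### 3.2 Optimality

The converse applies to every ensemble, and the attack uses no quantum memory.

**Theorem 3.7.** *Suppose that $d\ge R\ln d$. If $\nu$ is any probability measure supported on $n$ unitaries, then for every $\lambda>0$,*
$$\delta_{t,k}(\nu)\ge G_{t-1}(\lambda)-\frac n{\lambda d}-\eta .$$

*Proof.* It suffices to take $k=1$. Fix a unit vector $\psi$, and put $x_i=U_i\psi$ for the unitaries $U_i$ in the support.

In each of the first $t-1$ rounds, input $\psi$ and measure the output in an orthonormal basis, to be chosen below. If the outcomes are the vectors $h=(b_1,\dots,b_{t-1})$, then
$$\Lambda_i(h):=\frac{P_i(h)}{Q(h)}=\prod_{s<t}d\,|\langle b_s,x_i\rangle|^2 .$$
In the last round, input $\psi$ and measure the projector onto $\operatorname{span}\{x_i:\Lambda_i(h)>\lambda\}$. Let $Y$ be the event that this projector accepts. Then $P_i(Y)\ge P_i(\Lambda_i>\lambda)$, while Markov's inequality gives
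$$Q(Y)\le\frac1d\sum_iQ(\Lambda_i>\lambda)\le\frac n{\lambda d}.$$

Now draw the bases independently from the Haar measure. Under the joint law of the bases and of the outcomes produced by $U_i$, the factors of $\Lambda_i$ are independent, with density
$$v\,(1-1/d)(1-v/d)^{d-2}\qquad(0\le v\le d).$$
The function $e^v(1-v/d)^{d-2}$ is largest at $v=2$, so this density is at most $e^{4/d}ve^{-v}$. The joint law of the factors is therefore within $4t/d$ of that of $(\Gamma_1,\dots,\Gamma_{t-1})$ in total variation.

Averaging over $i$ according to $\nu$, we find a choice of bases for which
$$P_\nu(Y)-Q(Y)\ge G_{t-1}(\lambda)-\frac n{\lambda d}-\frac{4t}d. \tag{9}$$
Since $4t/d\le\eta/2$, Lemma 3.2 finishes the proof. ∎

### 3.3 An asymptotic formulation

Let $N(d,t,k,\epsilon)$ be the least support size of a measure $\nu$ with $\delta_{t,k}(\nu)\le\epsilon$. Let $z_\epsilon$ be the number that a standard real Gaussian exceeds with probability $\epsilon$.

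**Corollary 3.8.** *There is a universal $c>0$ such that, for $0<\epsilon<1$, $d\ge d_0(\epsilon)$ and $tk\le d^c$,*
$$\ln N(d,t,k,\epsilon)=\ln d+(1-\gamma)t+z_\epsilon\sqrt{(\pi^2/6-1)t}+O_\epsilon\big(\ln(tk\ln d)\big).$$

*Proof.* The moment of order $s$ of $\Gamma_1$ is Euler's Gamma function at $2+s$. Hence $\ln\Gamma_1$ has mean $1-\gamma$, variance $\pi^2/6-1$ and a finite third absolute moment. Put
$$\ell=(1-\gamma)t+z_\epsilon\sqrt{(\pi^2/6-1)t},\qquad\eta=\frac{\min(\epsilon,1-\epsilon)}{4\sqrt t}.$$
There is a constant $a=a(\epsilon)$ such that, for all $t\ge1$,
$$\ell+a\ge0,\qquad G_t(e^{\ell+a})\le\epsilon-\eta,\qquad G_{t-1}(e^{\ell-a})\ge\epsilon+2\eta .$$
For large $t$ this follows from the Berry–Esseen theorem, and the finitely many other values are handled by enlarging $a$.

For $c$ small and $d$ large, Theorem 3.3 applies with $n=\lceil Rd(\ln d)^2e^{\ell+a}\rceil$, so $N\le n$. Theorem 3.7 gives $N\ge\eta\,d\,e^{\ell-a}$. ∎

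### 3.4 Inverse calls and sampling from a design

In a **two-sided** strategy, each inner vertex also specifies whether its call is to $U$ or to $U^*$. Let $\delta^\pm_{t,k}$ be the corresponding distance. The cost per call remains bounded in this model. The proof uses the small-ball method [KM15].

**Theorem 3.9.** *Let $t\le d$, $k\ge1$ and $0<\epsilon<1$, and let $\mu$ be an exact unitary $2t$-design. Let $\nu$ be the empirical measure of $n\ge C^t(dk)^2/\epsilon^4$ independent samples from $\mu$. With probability at least $1/2$, we have $\delta^\pm_{t,k}(\nu)\le\epsilon$.*

*Proof.* After refining the last measurement, every leaf has probability $|p(U)|^2$, where
$$p(U)=\langle\phi,U^{\pm1}K_{t-1}\cdots K_1U^{\pm1}\psi\rangle .$$
Let $\mathcal P$ be the set of all such functions, with arbitrary signs, vectors and operators. It is closed under scalar multiplication. The integrals of $|p|^2$ and $|p|^4$ are the same for $\mu$ as for the Haar measure.

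We first bound the fourth moment. The logarithmic Sobolev inequality on $U(d)$ [MM13] and Gross's theorem [Gro75] give
$$\|e^{C\Delta/d}f\|_{L^4}\le\|f\|_{L^2},$$
where $\Delta$ is the Laplacian of the Hilbert–Schmidt metric. Each $p\in\mathcal P$ is a linear combination of matrix entries of $U^{\otimes a}\otimes\bar U^{\otimes(t-a)}$ for some $a$, where $\bar U$ is the complex conjugate.

On this space, $-\Delta$ acts through the Casimir operator $td\,\mathbf 1+\sum_{i\ne j}\Omega_{ij}$. Here $\Omega_{ij}$ is the flip if the two factors have the same type. Otherwise it is minus the partially transposed flip, which is negative semidefinite. The eigenvalues are therefore at most $td+t^2\le2td$. Taking $f=e^{-C\Delta/d}p$, we get
$$\int|p|^4d\mu\le C^t\Big(\int|p|^2d\mu\Big)^2. \tag{10}$$

Next we compare $\nu$ and $\mu$ on the sets $\{|p|^2>1\}$, using two classical facts.

- A class of sets defined by the sign of a polynomial of degree $r$ in $v$ real parameters has VC dimension at most $Cv\ln(2r)$ [War68, GJ95].
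- For a class of VC dimension $v'$, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{v'/n}$ [Ver18, Theorem 8.3.23].

For each of the $2^t$ sign patterns, we have $r=2t+2$ and $v\le4tD^2$. By Markov's inequality, with probability at least $1/2$,
$$\kappa:=\sup_{p\in\mathcal P}\big|\nu(|p|^2>1)-\mu(|p|^2>1)\big|\le C^tD/\sqrt n .$$
By scaling, the same bound holds at every positive level. If $\int|p|^2d\mu=1$, then (10) gives $\mu(|p|^2>r)\le C^t/r^2$. Hence
$$\int|p|^2d\nu=\int_0^\infty\nu(|p|^2>r)\,dr\ge1-\int_0^\infty\min(\kappa,C^t/r^2)\,dr=1-2\sqrt{\kappa C^t}\ge1-\epsilon .$$
Thus $P_\nu(y)\ge(1-\epsilon)P_{\rm Haar}(y)$ for every leaf of every strategy, which implies the claim. ∎

## 4 Application: Encryption against adversaries with small quantum memory

### 4.1 Reusing a key

A unitary encryption scheme consists of unitaries $U_1,\dots,U_n$ and a distribution $\nu$ on them. It encrypts $\rho$ as $U_i\rho U_i^*$, and its key length is $\log_2n$.

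A $(t,k)$-strategy is then a chosen-plaintext attack on $t$ uses of one key. The adversary may entangle each plaintext with a $k$-dimensional memory and may build it from the previous ciphertext. Call the scheme **$(t,k,\epsilon)$-secure** if $\mathrm{TV}(P_\nu,Q)\le\epsilon$ for every such attack. That is, the ciphertexts cannot be told apart from fresh maximally mixed states.

**Corollary 4.1.** *For $0<\epsilon<1$, $d\ge d_0(\epsilon)$ and $tk\le d^c$, the least key length of a $(t,k,\epsilon)$-secure unitary scheme is*
$$\log_2d+\frac{1-\gamma}{\ln2}\,t+\frac{z_\epsilon}{\ln2}\sqrt{(\pi^2/6-1)t}+O_\epsilon\big(\ln(tk\ln d)\big),$$
*where $(1-\gamma)/\ln2\approx0.61$.*

*Proof.* Repeat the proof of Corollary 3.8 with (8) and (9) in place of the two theorems. ∎

For example, let $k=1$ and fix $\epsilon$. A key of $2q$ bits, the length of a one-time pad for $q$ qubits, then protects about $1.64\,q$ messages of $q$ qubits each, as $q\to\infty$.

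### 4.2 Non-malleability for unentangled plaintexts

For one encryption followed by one decryption, Theorem 3.9 gives order $d^2$ unitaries. Counting exceptional keys, as in Section 3.1, lowers this to nearly $d$. For a channel $\mathcal N$ on $\mathbf C^d$ with Kraus operators $K_y$, put $p_{\mathcal N}=\sum_y|\operatorname{Tr}K_y|^2/d^2$.

**Theorem 4.2.** *There is a universal $C_1$ with the following property. Let $0<\epsilon<1/2$ and $\epsilon^{-C_1}d\ln d\le n\le\exp(\epsilon^{C_1}d)$, and let $U_1,\dots,U_n$ be independent Haar unitaries. With probability at least $1/2$, every channel $\mathcal N$ and every state $\rho$ on $\mathbf C^d$ satisfy*
$$\Big\|\frac1n\sum_iU_i^*\mathcal N(U_i\rho U_i^*)U_i-p_{\mathcal N}\,\rho-(1-p_{\mathcal N})\frac{\mathbf 1}d\Big\|_1\le\epsilon .$$

*Proof.* Put $\tau=\operatorname{Tr}/d$ and $\eta=c\epsilon^2$. Call a triple $(\psi,K,M)$ *admissible* if
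$$\|\psi\|=1,\qquad\tau(K)=0,\quad\tau(K^*K)=1,\qquad M=M^*,\quad\tau(M)=0,\quad\|M\|\le1 .$$
Write $v_i=U_i^*KU_i\psi$. We first show that, with probability at least $1/2$, all admissible triples satisfy
$$\frac1n\sum_i\|v_i\|^2\le C,\qquad\frac1n\sum_i|\langle v_i,Mv_i\rangle|\le C\eta. \tag{11}$$

**Step 1: small sets of keys carry little weight.** For unit vectors $\phi,\psi$, the variable $X_i=d|\langle\phi,U_i\psi\rangle|^2$ has moments $\mathbf EX_i^j\le j!$, so $\mathbf Ee^{X_i/2}\le2$. Apply Chernoff's bound to $\sum_{i\in I}X_i$. Take a union bound over the nonempty sets $I\subset\{1,\dots,n\}$ and over $1/4$-nets for $\phi$ and $\psi$. With probability at least $3/4$, we get
$$\sum_{i\in I}X_i\le C\big(d+|I|\ln(en/|I|)\big)$$
for all $I$ and all net points. By sesquilinearity, passing to all unit vectors costs a factor of at most $4$. Diagonalizing $K^*K$, which has trace $d$, then gives
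$$\sum_{i\in I}\|v_i\|^2\le C\big(d+|I|\ln(en/|I|)\big). \tag{12}$$
This contains the first bound in (11).

**Step 2: few keys are exceptional.** Fix an admissible triple, let $U$ be Haar distributed, and put $g=U\psi$. Then
$$v:=U^*Kg=\alpha\psi+\beta g',\qquad\alpha=\langle g,Kg\rangle,$$
where, conditionally on $g$, the vector $g'$ is uniform on the unit sphere of $\psi^\perp$.

Let $E$ be the spectral projector of $KK^*$ for $(\eta^{-2},\infty)$, and put $K'=(\mathbf 1-E)K$. Then
$$\tau(E)\le\eta^2,\qquad\|K'\|\le1/\eta,\qquad|\tau(K')|=|\tau(EK)|\le\eta .$$
Also $|\mathbf E\langle g',Mg'\rangle|\le1/(d-1)\le\eta/2$. By (3), outside an event of probability $Ce^{-cd\eta^4}$,
$$\|Eg\|\le2\eta,\qquad|\langle g,K'g\rangle|\le2\eta,\qquad|\langle g',Mg'\rangle|\le\eta .$$
The first two bounds give $|\alpha|\le2\eta(\|v\|+1)$. Hence
$$|\langle v,Mv\rangle|\le3|\alpha|\,\|v\|+\eta\|v\|^2\le10\eta(1+\|v\|^2).$$

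Since $\|K\|\le\sqrt d$, both $\langle v,Mv\rangle$ and $\|v\|^2$ are $Cd$-Lipschitz in the triple. Apply Lemma 2.1 to a $(c\eta/d)$-net of admissible triples, with $H=Cd^2\ln d$ and $\ell=cd\eta^4$. With probability at least $3/4$, every admissible triple then satisfies
$$|\langle v_i,Mv_i\rangle|\le11\eta(1+\|v_i\|^2)$$
for all but $m=C\eta^{-4}d\ln d$ indices. By (12), the exceptional indices contribute at most $C(d+m\ln(en/m))/n\le\eta$ to the second average in (11). This proves (11).

**Step 3: conclusion.** By convexity we may take $\rho=\psi\psi^*$. Write $K_y=a_y\mathbf 1+b_y\tilde K_y$, where $b_y\ge0$, $\tau(\tilde K_y)=0$ and $\tau(\tilde K_y^*\tilde K_y)=1$. Then $\sum|a_y|^2=p_{\mathcal N}$ and $\sum b_y^2=1-p_{\mathcal N}$.

Let $\Xi$ be the operator inside the trace norm, and put $v_{iy}=U_i^*\tilde K_yU_i\psi$. For a traceless Hermitian contraction $M$,
$$\operatorname{Tr}M\Xi=\frac1n\sum_{i,y}\Big(2\operatorname{Re}\big(\bar a_yb_y\langle M\psi,v_{iy}\rangle\big)+b_y^2\langle v_{iy},Mv_{iy}\rangle\Big).$$
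By (11), the second terms total at most $C\eta$ in modulus. Applying (11) to $\phi\phi^*-\mathbf 1/d$ shows that $\frac1n\sum_i|\langle\phi,v_{iy}\rangle|^2\le C\eta$ for every unit vector $\phi$. By Cauchy–Schwarz, the first terms therefore total at most $C\sqrt\eta$.

Since $\Xi$ is traceless, $\|\Xi\|_1\le2\sup_M|\operatorname{Tr}M\Xi|\le C\sqrt\eta\le\epsilon$. ∎

**Remark 4.3.** For large $d$ and $\epsilon\ge d^{-c}$, the key length is $\log_2d+\log_2\ln d+O(\log(1/\epsilon))$. The leading term is optimal for unitary schemes. Indeed, let $\mathcal N$ have a constant pure output and take $\rho=\mathbf 1/d$. The decrypted state has rank at most $n$ and must be $\epsilon$-close to $\mathbf 1/d$, which forces $n\ge(1-\epsilon/2)d$.

### 4.3 A note on efficiency and scope

As in [HLSW04, LM20], our schemes have short keys but no efficient description. Theorems 3.3 and 4.2 also rely on Haar concentration, so they do not cover sampling from a design of low order. The security in Corollary 4.1 depends on the bound on quantum memory, and on the key remaining secret.

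We have proved the sharp rate only for forward calls with $tk\le d^c$. Suppose that inverse calls are allowed, that $\epsilon$ is fixed, that $k$ is at most a fixed power of $d$, and that $t\le d^c$. Theorems 3.7 and 3.9 then show that the logarithm of the optimal size is $\Theta(t+\ln d)$. We do not know whether the rate remains $1-\gamma$ with inverse calls, or how it changes once the memory can hold several ciphertexts.

## References

[ACQ22] D. Aharonov, J. Cotler, X.-L. Qi. Quantum algorithmic measurement. *Nat. Commun.* 13, 887 (2022).

[Aub09] G. Aubrun. On almost randomizing channels with a short Kraus decomposition. *Comm. Math. Phys.* 288 (2009).

[CCHL21] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. *FOCS* 2021.

[DPS04] I. Damgård, T. Pedersen, L. Salvail. On the key-uncertainty of quantum ciphers and the computational security of one-way quantum transmission. *Eurocrypt* 2004. arXiv:quant-ph/0407066.

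[GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18 (1995).

[Gro75] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97 (1975).

[HLSW04] P. Hayden, D. Leung, P. Shor, A. Winter. Randomizing quantum states: constructions and applications. *Comm. Math. Phys.* 250 (2004).

[HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39 (1993).

[JRW94] R. Jozsa, D. Robb, W. Wootters. Lower bound for accessible information in quantum mechanics. *Phys. Rev. A* 49, 668 (1994).

[KM15] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* (2015).

[KP08] A. Kawachi, C. Portmann. On the power of quantum encryption keys. arXiv:0808.2869 (2008).

[LM20] C. Lancien, C. Majenz. Weak approximate unitary designs and applications to quantum encryption. *Quantum* 4, 313 (2020). arXiv:1911.06742.

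[Mil71] V. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* 5 (1971).

[MM13] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18 (2013).

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, École Polytechnique (1980–81).

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968).

[WH14] S. Watanabe, M. Hayashi. Strong converse and second-order asymptotics of channel resolvability. *ISIT* 2014.
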